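# The Cost of the Efficient Set in Convex Quadratic Multicriteria Optimization: Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient set of a suitably scaled convex problem with $p$ criteria can be approximated to accuracy $\varepsilon$ by solving $\mathcal O(M)$ scalar problems, where $M=\varepsilon^{-(p-1)/2}$. We ask how much work these problems can share. We consider separable convex quadratic criteria, $n$ nonnegative variables and a small number $m$ of linear equations, so that one scalar problem takes time nearly linear in $n$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that for all $p\ge2$, $\alpha>0$ and $\delta>0$ there is a constant $m$ for which no algorithm reaches the accuracy $\varepsilon=n^{-\alpha}$ in time $\mathcal O((nM)^{1-\delta})$. For each fixed $m$, in contrast, some positive power can be saved. A similar lower bound holds for prescribed weights and sufficiently small inverse polynomial error, even for bicriteria problems with sign constraints only and a Hessian within $1/n$ of the identity.

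## 1 Introduction

In multicriteria optimization, several conflicting objective functions are minimized over one feasible set. The solution is the set of *efficient* outcomes, at which no criterion can be improved without worsening another. It is usually approximated by solving many scalar problems that differ only in a few parameters. It is natural to hope that the whole family costs far less than its members cost separately.

This hope underlies the algorithm of Heermann, Weyers & Fliege [11] for convex quadratic problems. They grow a tree of warm starts and almost halve the running time on problems from power plant optimization. Fliege [8] proves bounds for a warm-start method in which the work per point decreases as more points are computed. We study the converse question: how much can be saved by warm starts, or by any other means?

For a suitably scaled convex problem with $p$ criteria, $\mathcal O(M)$ points suffice for accuracy $\varepsilon$, where $M=\varepsilon^{-(p-1)/2}$; see Dudley [7] and Bronshtein & Ivanov [4]. General approximation algorithms are given in [17, 18]. The lower bounds known to us either count calls to an oracle, as in Daskalakis, Diakonikolas & Yannakakis [6], or count the pieces of the output, as in Gärtner, Jaggi & Maria [9]. For an explicit problem of size $n$, they leave open everything between $n+M$ and $nM$.

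We close this gap, assuming SETH, for separable quadratic criteria, nonnegative variables and $m$ linear equations. This is the usual structure of resource allocation problems. Let $1/\varepsilon$ be any fixed power of $n$, and let the numbers in the input have polylogarithmic length. Our main result (Theorem 8 and Corollary 9) is the following dichotomy.

- If $m$ stays bounded, a polynomial factor can be saved over $nM$.
- If $m$ tends to infinity, however slowly, no polynomial factor can be saved. For $m=n^{o(1)}$, solving the scalar problems independently then has the optimal exponent.

The lower bound holds for linear as well as for strictly convex criteria, and hence applies to every algorithm for general convex quadratic problems. It does not exclude constant or logarithmic savings, such as those observed in [11].

Our reduction builds on that of Williams [22] from satisfiability to orthogonal vectors. Williams [23] and Chen [5] lowered the dimension of the vectors by Chinese remaindering. The idea of using class field towers to reach any unbounded dimension is due to Saha, Xu & Ye [19]. We prove the version needed here, because the size of the integers is critical for us. In those papers both families of vectors are listed in the input. Here, one family may be much larger than the input. It must be generated from $p-1$ weights by constantly many equations, and with almost no loss of accuracy, since any polynomial loss spoils the exponent of $\varepsilon$. This construction is our main contribution.

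Section 2 defines the problem and derives the upper bounds from standard tools. Section 3 encodes Boolean formulas by a constant number of integers. Section 4, the main part of the paper, contains the lower bound. Section 5 treats well-conditioned problems without equations.

## 2 Approximating the Efficient Set

### 2.1 The Problem

Fix $p\ge2$; all constants may depend on $p$. We minimize
$$f_j(x)=\tfrac12x^TQ_jx+c_j^Tx,\quad j=1,\dots,p,\qquad\text{over}\qquad G=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$
Write $f=(f_1,\dots,f_p)^T$ and $e=(1,\dots,1)^T$. The class $\mathcal S(p,m,L)$ is defined by three assumptions.

1. The $Q_j$ are diagonal and positive semidefinite. All entries of $Q_j$ and $c_j$ are integer multiples of $2^{-L}$ in $[-1,1]$.
2. The system $Ax=b$ has at most $m$ equations, with integer data of absolute value at most $2^L$. One of the equations is $e^Tx=1$.
3. The set $G$ is nonempty.

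In particular, $|f_j|\le3/2$ on $G$. For $\omega\ge0$, put
$$\varphi(\omega):=\min_{x\in G}\omega^Tf(x),$$
and let $Z:=\{\omega\in\mathbb R^p\mid\omega\ge0,\ e^T\omega=1\}$. For $0<\varepsilon<1$, a finite set $Y\subset\mathbb Q^p$ is an *$\varepsilon$-approximation* of the efficient set if
$$\Big|\min_{y\in Y}\omega^Ty-\varphi(\omega)\Big|\le\varepsilon\qquad\text{for all }\omega\in Z.\tag{1}$$
Equivalently, $\operatorname{conv}Y+\mathbb R^p_+$ and $f(G)+\mathbb R^p_+$ have Hausdorff distance at most $\varepsilon$ in the maximum norm. We ask neither for preimages nor for evenly spaced points, which makes the lower bound stronger.

In Sections 2 and 4, $M:=\varepsilon^{-(p-1)/2}$. Time is measured on a random access machine with logarithmic word length. Unmarked norms are Euclidean or spectral.

### 2.2 The Algorithm

We use a version of the construction in [4, 7].

**Algorithm Front**

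**(S0)** In the hyperplane $e^Tu=1$, choose a $\sqrt\varepsilon$-net of the points within distance $2\sqrt p$ of $Z$, consisting of $\mathcal O(M)$ rational grid points.

**(S1)** For each net point $u$, find the maximizer $\omega_u$ of $\varphi(\omega)-\frac12\|\omega-u\|^2$ on $Z$.

**(S2)** Output the vectors $y_u$ defined by
$$\omega^Ty_u=\varphi(\omega_u)+(\omega_u-u)^T(\omega-\omega_u)\qquad(\omega\in Z).$$

**Lemma 1** *For all $\omega\in Z$, we have $0\le\min_u\omega^Ty_u-\varphi(\omega)\le\varepsilon/4$.*

**Proof:** The left inequality is the optimality condition in (S1), since $\varphi$ is concave.

For the right one, let $x$ attain $\varphi(\omega)$, and let $g$ be the projection of $f(x)$ onto $e^\perp$. Choose a net point $u$ within $\sqrt\varepsilon$ of $u':=\omega-g$. Since $\varphi(\omega_u)\le\varphi(\omega)+g^T(\omega_u-\omega)$, we obtain
$$\omega^Ty_u-\varphi(\omega)\le(u'-u)^T(\omega-\omega_u)-\|\omega-\omega_u\|^2\le\tfrac14\|u'-u\|^2.\qquad\square$$

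### 2.3 Complexity

For fixed $m$, the scalar problems can share a range searching structure, as in Matoušek's work on linear optimization queries [16]. We use partition trees with constant branching [15]. For fixed $d$ and $\eta>0$, they store $n$ weighted points of $\mathbb R^d$ with $\mathcal O(n\log n)$ operations. They return the total weight in an intersection of two halfspaces with $\mathcal O(n^{1-1/d+\eta})$ operations.

**Theorem 2 (Upper bounds)** *For problems in $\mathcal S(p,m,L)$, an $\varepsilon$-approximation can be computed*

1. *in time $nM\,(mL\log(n/\varepsilon))^{\mathcal O(1)}$, by solving the scalar problems independently;*
2. *for fixed $m$, in time $\big(n+Mn^{1-1/(m+2p+1)}\big)(L\log(n/\varepsilon))^{\mathcal O(1)}$, with constants depending on $m$.*

**Proof:** The function
$$\Psi(\omega,\lambda):=\min_{x\in[0,1]^n}\ \omega^Tf(x)+\lambda^T(b-Ax)\tag{2}$$
is jointly concave. By the proximity theorem for linear systems [20, Theorem 10.5], every $x\in[0,1]^n$ has $\ell_1$-distance at most $n^2m!\,2^{mL}\|Ax-b\|_1$ from $G$. On the cube, $\omega^Tf$ is 2-Lipschitz for this norm when $\omega\in Z$. The minimax theorem therefore gives
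$$\varphi(\omega)=\max\{\Psi(\omega,\lambda)\mid\|\lambda\|_\infty\le2n^2m!\,2^{mL}\}.$$
Thus (S1) is a concave maximization problem in at most $m+p$ variables. By strong concavity in $\omega$, solving it up to an error $\eta$ determines $\omega_u$, $\varphi(\omega_u)$ and $y_u$ up to $\mathcal O(\sqrt\eta)$. By Lemma 1, it suffices to take for $\eta$ a small multiple of $\varepsilon^2$.

We use the ellipsoid method [10]. It needs $(mL\log(n/\varepsilon))^{\mathcal O(1)}$ steps, each of which asks for an affine majorant of $\Psi$ that is almost tight at a given feasible $(\omega,\lambda)$. Such a majorant is determined by $f(\tilde x)$ and $A\tilde x$, where $\tilde x\in[0,1]^n$ is componentwise within $2^{-K}$ of a minimizer in (2). A value $K=\mathcal O(m(L+\log m)+\log(n/\varepsilon))$ is sufficient.

Put $q_i=\sum_j\omega_j(Q_j)_{ii}$ and $\tau_i=(A^T\lambda)_i-\sum_j\omega_j(c_j)_i$. A minimizer in (2) is
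$$x_i=\begin{cases}0,&\tau_i\le0,\\ \tau_i/q_i,&0<\tau_i<q_i,\\ 1,&\text{otherwise}.\end{cases}\tag{3}$$
Rounding these numbers and summing proves the first assertion.

For the second, regard the coefficients of $x_i$ in $A$, the $c_j$ and the $Q_j$ as a point of $\mathbb R^{m+2p}$. Each case in (3) is an intersection of at most two halfspaces.

Divide the indices into at most $(L+2)^p$ groups so that, within a group, $\bar q_j/2\le(Q_j)_{ii}\le\bar q_j$ for all $j$, with common numbers $\bar q_j\ge0$. Put $\bar q=\sum_j\omega_j\bar q_j$. In the middle case of (3), use
$$\tilde x_i=\frac{\tau_i}{\bar q}\sum_{l=0}^{K-1}\Big(1-\frac{q_i}{\bar q}\Big)^l\in[(1-2^{-K})x_i,\ x_i].$$
This is a polynomial in the $i$th data point, whose coefficients depend only on the group and on $(\omega,\lambda)$. Hence $f(\tilde x)$ and $A\tilde x$ are obtained from range sums of the monomials of degree at most $2K+1$. For fixed $m$ there are $K^{\mathcal O(1)}$ such monomials. One partition tree per group now gives the stated time. $\square$

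## 3 Encoding Formulas by Few Integers

### 3.1 Packings

Write $[B]:=\{0,\dots,B-1\}$. A *$(d,\ell)$-packing of size $B$* consists of a map $\pi:\{0,1\}^d\to[B]$ and a set $V\subseteq[\ell B^2]$ such that
$$\sum_{i=1}^\ell a_i^Ta_i'=0\quad\Longleftrightarrow\quad\sum_{i=1}^\ell\pi(a_i)\pi(a_i')\in V$$
for all $a_i,a_i'\in\{0,1\}^d$. We need packings in which $\log B$ is a small fraction of $d\ell$, with $\ell$ constant. The method follows the ideas of [5, 19, 23] and uses two published results.

First, there are a constant $\rho$ and, for every $D=2,4,8,\dots$, a number field of degree $D$ with absolute discriminant at most $\rho^D$ in which the prime 2 splits completely. Such fields lie in an infinite unramified 2-tower over a suitable imaginary quadratic field; see Ihara [12].

Second, the covering radius of a lattice in $\mathbb R^D$, multiplied by the length of a shortest nonzero vector of its dual, is at most $D$ (Banaszczyk [2]).

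**Lemma 3** *There is an absolute integer constant $C_0$ such that a $(d,\ell)$-packing of size $\ell^{C_0d}$ exists for all $d\ge1$ and $\ell\ge2$.*

**Proof:** Take a field as above with $d\le D\le2d$, and let $\mathfrak O$ be its ring of integers. We regard $\mathfrak O$ as a lattice with $\|z\|^2=\sum_\sigma|\sigma z|^2$, summed over all $D$ complex embeddings. The inequality of the means gives
$$|\operatorname{Norm}z|^{1/D}\le\frac1D\sum_\sigma|\sigma z|\le\frac{\|z\|}{\sqrt D}.\tag{4}$$
The dual lattice is isometric to the inverse different, whose nonzero elements have absolute norm at least $\rho^{-D}$. By (4), their length is at least $\sqrt D/\rho$. The covering radius of $\mathfrak O$ is therefore at most $\rho\sqrt D$.

Let $q$ be the power of two with $\ell<q\le2\ell$. Since 2 splits completely, the rings $\mathfrak O/q\mathfrak O$ and $(\mathbb Z/q\mathbb Z)^D$ are isomorphic. For $a\in\{0,1\}^d$, choose a representative $z(a)$ of the residue vector $(a,0,\dots,0)$ with $\|z(a)\|\le2\rho\ell\sqrt D$. Consider sums
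$$S=\sum_{i=1}^\ell z(a_i)z(a_i').$$
Each of the first $d$ coordinates of the residue of $S$ counts the indices $i$ for which $a_i$ and $a_i'$ both have a one in that position. The other coordinates vanish. Since the counts are less than $q$, we have $S\in q\mathfrak O$ exactly when $\sum_ia_i^Ta_i'=0$.

By the Cauchy–Schwarz inequality and (4), any two such sums satisfy
$$|\operatorname{Norm}(S-S')|\le(8\rho^2\ell^3)^D.$$
Let $2^E$ be the least power of two exceeding this bound, and let $\mathfrak p$ be a prime ideal above 2. Then $\mathfrak O/\mathfrak p^E\cong\mathbb Z/2^E\mathbb Z$. Define $\pi(a)\in[2^E]$ as the image of $z(a)$.

If two integer sums $\sum_i\pi(a_i)\pi(a_i')$ agree, the corresponding difference $S-S'$ lies in $\mathfrak p^E$. Its norm is then divisible by $2^E$, which forces $S=S'$. So we may take for $V$ the set of integer sums arising from tuples with $\sum_ia_i^Ta_i'=0$. Finally, $2^E\le2(8\rho^2\ell^3)^{2d}\le\ell^{C_0d}$. $\square$

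The number fields never have to be computed. One round of Chinese remaindering, as in [5], reduces the task to a small exhaustive search.

**Lemma 4** *There is an absolute integer constant $C_1\ge1$ such that, for fixed $\ell\ge2$ and all large $d$, a $(d,\ell)$-packing of size $B=\ell^{C_1d}$ can be tabulated in time $\mathcal O(B^3)$.*

**Proof:** Put $d'=\lfloor\frac12\log_2d\rfloor$ and $B'=\ell^{C_0d'}$. There are $2^{\mathcal O(\sqrt d\log d)}$ maps $\{0,1\}^{d'}\to[B']$. Each can be tested on all tuples, of which there are at most $d^\ell$. By Lemma 3, this search finds a packing $(\pi',V')$.

Cut each $a\in\{0,1\}^d$ into $\lceil d/d'\rceil$ pieces $a^{(j)}$ of length $d'$, padding with zeros. Let the $q_j$ be the first $\lceil d/d'\rceil$ primes above $\ell B'^2$. Since $d\le\ell^{4d'}$, each is at most $(\ell B'^2+d)^2\le\ell^{C'd'}$, with an absolute integer constant $C'$. Their product is at most $B:=\ell^{2C'd}$.

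Let $\pi(a)$ be the least nonnegative solution of $\pi(a)\equiv\pi'(a^{(j)})\pmod{q_j}$ for all $j$. The remainder of $\sum_i\pi(a_i)\pi(a_i')$ modulo $q_j$ equals the corresponding sum for the $j$th pieces, because that sum is less than $q_j$. Thus we take for $V$ those numbers in $[\ell B^2]$ whose remainders all lie in $V'$. Tabulating $\pi$ and $V$ takes time $B^2d^{\mathcal O(1)}$. $\square$

### 3.2 Formulas

SETH [13] states that for every $\eta>0$ there is a clause length for which satisfiability of formulas in conjunctive normal form with $\nu$ variables cannot be decided in time $\mathcal O(2^{(1-\eta)\nu})$. By the sparsification lemma [14], it implies the same assertion for formulas with at most $\mu\nu$ clauses, where $\mu$ depends only on $\eta$.

Given integers $\kappa\ge2$ and $h\ge3$, put $N:=2^{\lceil\nu/(\kappa+h-1)\rceil}$.

**Lemma 5** *Assume SETH. For all $\kappa\ge2$ and $h\ge3$ there is a $\mu$ such that satisfiability of formulas with at most $\mu\nu$ clauses cannot be decided in time $N^{\kappa+h-2}\nu^{\mathcal O(1)}$.*

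**Proof:** This time is $\mathcal O(2^{(1-\eta)\nu})$ for $\eta=1/(\kappa+h)$. $\square$

Fix this $\mu$. Put $d=\lceil\mu\nu/\ell\rceil$ and $B=\ell^{C_1d}$. Since $(\log\ell)/\ell\to0$, we can choose a constant $\ell$ such that
$$2^d\le B\qquad\text{and}\qquad B^{\kappa+12}\le N\tag{5}$$
for all large $\nu$. Let $(\pi,V)$ be the packing from Lemma 4. From now on $\nu$ is large, and constants may depend on $\kappa,h,\mu,\ell$.

Let $F$ be a formula with at most $\mu\nu$ clauses. By repeating clauses, we arrange them in $\ell$ blocks of exactly $d$ clauses. By adding dummy variables, we divide the variables into $\kappa$ groups with $N$ assignments each and one last group with $N^{h-1}$ assignments. An assignment of $F$ is thus a pair $(u,w)$ with $u\in[N]^\kappa$ and $w\in[N^{h-1}]$.

We identify $\{0,1\}^d$ with $[2^d]$ and write $\wedge$ for bitwise conjunction. Let the word $\zeta_{gi}(u_g)$ mark the clauses of block $i$ in which group $g$ makes no literal true. Let $\zeta_i(w)$ be the analogous word for the last group. Define
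$$z_{gi}=\zeta_{gi}(u_g),\qquad v_i=\pi(z_{1i}\wedge\dots\wedge z_{\kappa i}),\tag{6}$$
and $\beta_i(w):=\pi(\zeta_i(w))$. A clause is violated exactly when every group marks it. Therefore
$$(u,w)\text{ satisfies }F\quad\Longleftrightarrow\quad\sum_{i=1}^\ell\beta_i(w)v_i\in V.\tag{7}$$
We call a point $(u,z,v)$ *consistent* if $u\in[N]^\kappa$ and (6) holds.

## 4 The Lower Bound

### 4.1 The Basic Idea

The weights will enumerate the partial assignments $u$, and the columns of $A$ will enumerate the partial assignments $w$.

Each column is the coefficient vector of a quadratic polynomial in the indeterminates $u,z,v$. There are only constantly many monomials, so $A$ has constantly many rows. A feasible point is a nonnegative combination of these polynomials, and we read it as a proof that a certain paraboloid lies above a certain hyperplane. The criteria are the coefficients of the hyperplane.

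If $F$ is unsatisfiable, all the polynomials are nonnegative at consistent points, and only inequalities true at these points can be proved. A satisfying assignment allows us to prove a slightly false one. This produces an outcome beyond the expected efficient set.

Treating monomials as separate variables is the linearization technique of Sherali & Adams [21]. Small linear programs with complicated projections are familiar from [1, 3]. We need, in addition, evenly spread vertices at each of which the linear program evaluates (6) and (7).

### 4.2 The Problem Instances

Put $r=p-1$ and $\kappa=kr$, with an integer $k\ge2$. Let $U_i=(4N)^{i-1}$ and $T=(4N)^k$, and define the linear forms
$$t_j:=\sum_{i=1}^kU_i\,u_{(j-1)k+i},\qquad j=1,\dots,r.$$
At consistent points, $t=(t_1,\dots,t_r)$ ranges over $\mathcal T^r$, where $\mathcal T\subseteq[T]$ has $N^k$ elements.

Let $\mathcal L$ be the following list of polynomials. The indices $g\ne g'$ range over the first $\kappa$ groups, and $i\ne i'$ over the blocks.

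**(P1)** $(u_g-a)^2$, $(z_{gi}-a)^2$, $(v_i-a)^2$ and $(v_i-v_{i'}-a)^2$, for integers $|a|<N$.

**(P2)** $N(u_g-a)^2+(u_g-a)(u_{g'}-a')$, for $a,a'\in[N]$.

**(P3)** $B^2(u_g-a)^2-(z_{gi}-\zeta_{gi}(a))^2$, for $a\in[N]$.

**(P4)** $B^2\sum_g(z_{gi}-a_g)^2-(v_i-\pi(a_1\wedge\dots\wedge a_\kappa))^2$, for $a\in[2^d]^\kappa$.

**(P5)** $\big(\sum_i\beta_i(w)v_i-\tau\big)^2-1$, for $w\in[N^{h-1}]$ and $\tau\in V$.

By (5), the list has $\mathcal O(N^2)+N^{h-1}|V|=o(N^h)$ members.

The polynomials (P1)–(P4) are nonnegative at every consistent point. Indeed, (P2) and (P3) vanish if $u_g=a$. Otherwise $|u_g-a|\ge1$, and the first term dominates. Likewise, (P4) vanishes if $z_{gi}=a_g$ for all $g$, and otherwise its first term is at least $B^2$. If $F$ is unsatisfiable, then (P5) is nonnegative at consistent points as well, by (7) and integrality.

Put $\Gamma:=\ell^2B^6$ and $X:=\Gamma T^3$.

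**Lemma 6** *Let $(u^*,z^*,v^*)$ be consistent, and let $t^*$ be the value of $t$ there. For $\chi=0$, there is a polynomial identity*
$$\Gamma\|t-t^*\|^2-\chi=\sum_{P\in\mathcal L}\xi_PP,\qquad\xi\ge0,\quad\sum_P\xi_P\le X.\tag{8}$$
*If $u^*$ extends to a satisfying assignment of $F$, there is also such an identity for $\chi=1$.*

**Proof:** Write $\Delta u=u-u^*$, and similarly for $z,v,t$. Write $H\succeq H'$ if $H-H'$ is a nonnegative combination of (P1)–(P4).

For $t_1$, we have the identity
$$(\Delta t_1)^2=\sum_{i=1}^k\Big(U_i^2-2NU_i\sum_{i'<i}U_{i'}\Big)(\Delta u_i)^2+2\sum_{i'<i}U_iU_{i'}\Big(N(\Delta u_i)^2+\Delta u_i\Delta u_{i'}\Big).$$
The last brackets are of type (P2). Since $\sum_{i'<i}U_{i'}\le U_i/(3N)$, the coefficient in the first sum is at least $U_i^2/3\ge1$ for $i\ge2$. For $i=1$ it equals 1. The same computation applies to every $t_j$. Removing the surplus by (P1), we get
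$$\|\Delta t\|^2\succeq\|\Delta u\|^2.\tag{9}$$
Summing (P3) with $a=u_g^*$, and (P4) with $a_g=z_{gi}^*$, gives
$$\ell B^2\|\Delta u\|^2\succeq\|\Delta z\|^2,\qquad B^2\|\Delta z\|^2\succeq\|\Delta v\|^2.\tag{10}$$
For $\beta\in[B]^\ell$, we have
$$\Big(\sum_i\beta_i\Big)\sum_i\beta_i(\Delta v_i)^2-(\beta^T\Delta v)^2=\sum_{i'<i}\beta_i\beta_{i'}(\Delta v_i-\Delta v_{i'})^2.$$
The squares on the right are of type (P1), so
$$\ell B^2\|\Delta v\|^2\succeq(\beta^T\Delta v)^2.\tag{11}$$
Together, (9)–(11) show that $\Gamma\|\Delta t\|^2\succeq(\beta^T\Delta v)^2$.

The choice $\beta=0$ settles the case $\chi=0$. If $(u^*,w)$ satisfies $F$, take $\beta=\beta(w)$. By (7), $\tau:=\beta^Tv^*$ lies in $V$, and $(\beta^T\Delta v)^2-1$ is of type (P5). This settles the case $\chi=1$.

In both cases we have used $\mathcal O(1)$ members of $\mathcal L$, with coefficients $\mathcal O(\Gamma T^2)$. Their sum is at most $X$ for large $N$. $\square$

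We now define the multicriteria problem. It has $n:=N^h$ nonnegative variables: one variable $x_P$ for each $P\in\mathcal L$, variables $x_j^+,x_j^-$ for $j=1,\dots,p$, and slack variables to fill up the count. The criteria are
$$f_j(x):=x_j^+-x_j^-.$$
With $R:=6pT^2$, the constraints are $e^Tx=1$ and the polynomial identity
$$2X\sum_{P\in\mathcal L}x_PP=\Gamma\Big(\|t\|^2+R\sum_{j=1}^r\frac{t_j}{T}f_j(x)+Rf_p(x)\Big).\tag{12}$$
Comparing coefficients in (12) gives one linear equation in $x$ for each monomial of degree at most two. The number of equations is therefore at most
$$m:=1+\binom{\kappa+\kappa\ell+\ell+2}{2},$$
which does not depend on $\nu$. All coefficients are integers of absolute value $N^{\mathcal O(1)}$. The problem can be written down in time $n\nu^{\mathcal O(1)}$.

For $t^*\in\mathcal T^r$, consider the unnormalized weight vector
$$\omega(t^*):=(t_1^*/T,\dots,t_r^*/T,1)^T,$$
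whose entries sum to at most $p$.

**Lemma 7** *The problem is feasible, and the number*
$$\Phi:=\min_{t^*\in\mathcal T^r}\Big(\varphi(\omega(t^*))+\frac{\|t^*\|^2}{R}\Big)$$
*satisfies $\Phi\ge0$ if $F$ is unsatisfiable, and $\Phi\le-1/(\Gamma R)$ if $F$ is satisfiable.*

**Proof:** Given an identity (8), set $x_P=\xi_P/(2X)$. Choose $x_j^\pm$ as the positive and negative parts of
$$f_j=-\frac{2Tt_j^*}{R}\quad(j\le r),\qquad f_p=\frac{\|t^*\|^2-\chi/\Gamma}{R}.$$
Then (12) holds. We have $\sum_Px_P\le1/2$ and $\sum_j|f_j|\le3rT^2/R<1/2$, so a slack variable completes $x$ to a feasible point. It satisfies
$$\omega(t^*)^Tf(x)+\frac{\|t^*\|^2}{R}=-\frac{\chi}{\Gamma R}.\tag{13}$$
By Lemma 6, this proves feasibility and the assertion for satisfiable $F$.

Now let $F$ be unsatisfiable, and let $x$ be any feasible point. Evaluate (12) at the consistent point belonging to $t^*$. The left side is nonnegative, and so $\|t^*\|^2+R\,\omega(t^*)^Tf(x)\ge0$. $\square$

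### 4.3 Complexity

It remains to match the parameters.

**Theorem 8 (Lower bound)** *Assume SETH. For all $p\ge2$, $\alpha>0$ and $\delta>0$ there are constants $m$ and $C$ with the following property. No algorithm computes an $\varepsilon$-approximation, with $\varepsilon=n^{-\alpha}$, for all problems in $\mathcal S(p,m,\lceil C\log n\rceil)$ with $n$ variables in time*
$$\mathcal O\Big(\big(n\,\varepsilon^{-(p-1)/2}\big)^{1-\delta}\Big).$$
*This remains true if all $Q_j$ are required to be zero, or if all are required to be positive definite.*

**Proof:** We may assume $\delta<1$. Put $\kappa=kr$ and $h=\lceil(2k+1)/\alpha\rceil$. For $n=N^h$ we have
$$\varepsilon\le\varepsilon_0:=N^{-2k-1},\qquad nM\le N^{h+\kappa+(1+\alpha)r/2}.$$
Fix $k\ge2$ so large that $h\ge3$ and
$$(1-\delta)\big(h+\kappa+(1+\alpha)r/2\big)\le h+\kappa-2.$$
This choice depends only on $p,\alpha,\delta$. Next choose $\mu$ by Lemma 5 and $\ell$ by (5). These determine $m$ and $C$. Suppose that an algorithm as in the theorem exists.

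Given $F$, construct the problem of Subsection 4.2. For the positive definite case, add $\frac12\varepsilon_0\|x\|^2$ to every criterion. This changes its values on $G$ by at most $\varepsilon_0/2$.

The algorithm returns a set $Y$ in time $\mathcal O(N^{\kappa+h-2})$, which also bounds the length of its output. Compute
$$\tilde\Phi:=\min_{y\in Y}\ \min_{t^*\in\mathcal T^r}\Big(\omega(t^*)^Ty+\frac{\|t^*\|^2}{R}\Big).$$
For fixed $y$, the inner problem splits into $r$ minimizations of a univariate convex quadratic over $\mathcal T$. Each is solved by binary search in the sorted list $\mathcal T$. Including the construction, the total time is $N^{\kappa+h-2}\nu^{\mathcal O(1)}$.

By (1), we have $|\tilde\Phi-\Phi|\le2p\varepsilon_0$. On the other hand, (5) gives $B^6\le\sqrt N$, and therefore
$$\frac1{\Gamma R}\ge\frac{N^{-2k-1/2}}{6p\,\ell^2\,16^k}>4p\varepsilon_0$$
for large $N$. By Lemma 7, $F$ is satisfiable exactly when $\tilde\Phi<-1/(2\Gamma R)$. This contradicts Lemma 5. $\square$

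**Corollary 9** *Assume SETH, and fix $p\ge2$.*

1. *Let $m(n)\ge1$ be nondecreasing, and let $\varepsilon=n^{-\alpha}$ with rational $\alpha>0$. For the class $\mathcal S(p,m(n),\lceil\log^2n\rceil)$, an $\varepsilon$-approximation can be computed in time $\mathcal O((nM)^{1-\delta})$ for some $\delta>0$ if and only if $m(n)$ is bounded. If $m(n)=n^{o(1)}$, time $(nM)^{1+o(1)}$ suffices.*
2. *For all $\gamma>0$ and $0<\delta<1$ there is an $m$ such that no algorithm computes $\varepsilon$-approximations for $\mathcal S(p,m,\lceil\log^2n\rceil)$, for all $\varepsilon$, in time $\mathcal O(n^\gamma+n^{1-\delta}M)$.*

**Proof:** The first assertion combines Theorems 2 and 8. For the second, we may assume that $\gamma$ is an integer. Choose $\alpha$ such that $M=n^\gamma$. The stated time is then $\mathcal O((nM)^{1-\delta/(1+\gamma)})$, and Theorem 8 applies. $\square$

The second assertion says that even polynomial preprocessing cannot reduce the average cost per point to $n^{1-\delta}$.

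**Remark 1** Perfect primal starting points do not remove the obstruction. The feasible points obtained from (8) with $\chi=0$ have $\mathcal O(1)$ nonzero components and can all be listed in time $N^\kappa\nu^{\mathcal O(1)}$. Take linear criteria. By (13) and Lemma 7, each of these points is exactly optimal for its weight if $F$ is unsatisfiable. Otherwise, one of them misses the optimal value for its normalized weight by more than $4\varepsilon$. Merely distinguishing these two cases is subject to the bound of Theorem 8.

**Remark 2** The reduction is deterministic. If SETH is assumed for randomized algorithms, the lower bound holds for them as well. The proof gives no explicit rate for $m$ as $\delta\to0$, since SETH gives none for $\mu$.

## 5 An Application: Well-Conditioned Bicriteria Problems

The equations (12) have large coefficients, and one might suspect that poor conditioning causes the difficulty. We now apply the encoding of Section 3 to problems without equations and with an almost perfectly conditioned Hessian. As in the experiments of [11], the scalar problems are to be solved to an accuracy much finer than their spacing. Here we do not obtain a sharp dependence on that accuracy.

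Consider
$$f_j(x)=\tfrac12x^TQx+c_j^Tx\quad(j=1,2),\qquad G=\mathbb R^n_+,\qquad\|Q-I\|\le\frac1n,\quad\|c_j\|\le1,\tag{14}$$
where $Q=I-E-E^T$, and $E=E_1E_2^T$ is given by rational factors $E_1,E_2$ with $s$ columns. For $c=\omega_1c_1+\omega_2c_2$, the projected gradient iteration $x\mapsto(x-Qx-c)_+$ contracts by the factor $1/n$. For constant $s$ and $C$, a cold start at zero thus yields $\varphi(\omega)$ up to $n^{-C}$ in $\mathcal O(n)$ arithmetic operations.

**Theorem 10** *Assume SETH. For all $\gamma>0$ and $\delta>0$ there are constants $s$ and $C$ such that the following task cannot be solved in time $\mathcal O(n^{(1+\gamma)(1-\delta)})$. Given a problem (14) with numbers of at most $C\log n$ bits, and at most $n^\gamma$ equally spaced weights in $Z$, compute $\varphi$ at all these weights up to an error $n^{-C}$.*

**Proof:** We may assume $\delta<1$. Put $h=\lceil\kappa/\gamma\rceil$. Fix $\kappa\ge2$ so large that $h\ge3$ and $(1-\delta)(h+\kappa+\gamma)\le h+\kappa-2$. We use the setting of Subsection 3.2 with $n=N^h$. In this proof,
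$$t=\sum_{g=1}^\kappa N^{g-1}u_g\in[N^\kappa].$$

*Step 1: Evaluating (7) by positive parts.* We compute a sequence of integers from $t$, which we call registers. The digits $u_\kappa,\dots,u_1$ are extracted one after another, using
$$\lfloor\xi/U\rfloor=\sum_{a=1}^{N-1}\big((\xi-aU+1)_+-(\xi-aU)_+\big)\qquad(\xi\in[NU])$$
with $U=N^{g-1}$ and $\xi=t-\sum_{g'>g}N^{g'-1}u_{g'}$.

The other registers are $z_{gi}$, $v_i$ and the products $v_iv_{i'}$, including the squares. They are functions of $u_g$, of $\sum_g2^{d(g-1)}z_{gi}$ and of $v_i+Bv_{i'}$, respectively. By (5), all these arguments lie in $[N]$. Every integer-valued function of $\xi\in[N]$ is a constant plus an integer combination of the terms $(\xi-a)_+$, $a\in[N]$.

Let $s$ be the number of registers, which is a constant. We call each positive part a unit, and put the units of the $l$th register in layer $l$. In the last layer $D:=s+1$, we put the test units
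$$\Big(1-2\big(\beta(w)^Tv-\tau\big)^2\Big)_+,\qquad w\in[N^{h-1}],\ \tau\in V.$$
Their arguments are affine in the registers. By (7), some argument equals 1 if $u$ extends to a satisfying assignment. Otherwise all arguments are at most $-1$.

After padding with zero units in layer 1, the vector of all units is the solution in $\mathbb R^n$ of
$$y=(a(t)+Wy)_+.$$
Here $a(t)$ is affine in $t$, and $W_{ij}\ne0$ only if unit $i$ lies in a later layer than unit $j$. The matrix $W$ factors through the $s$ registers. All coefficients are integers of size $N^{\mathcal O(1)}$. Choose an integer $\Lambda=N^{\mathcal O(1)}$ that is at least $n$, the Frobenius norm of $W$, and $\|a(t)\|$ for $0\le t\le N^\kappa$.

*Step 2: The quadratic problem.* Put $\theta=\Lambda^{-D-2}$. Let $\Theta$ be diagonal, with entry $\theta^l$ for each unit in layer $l$. Define
$$E=\Theta W\Theta^{-1},\qquad c_1=-\Theta a(0),\qquad c_2=-\Theta a(N^\kappa).$$
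Then $\|E\|\le\theta\Lambda$ and $\|c_j\|\le\theta\Lambda$, so (14) holds. The weight $(1-t/N^\kappa,\ t/N^\kappa)$ gives the linear term $c=-\Theta a(t)$. There are $N^\kappa\le n^\gamma$ such weights.

Form a second problem in the same way from $W_0$ and $a_0(t)$, which arise from $W$ and $a(t)$ by setting the rows of the test units to zero. Denote its optimal value by $\varphi_0$.

*Step 3: Comparing the two problems.* Fix $t\in[N^\kappa]$, and let $x$ solve the second problem. Its test components vanish. In terms of $y=\Theta^{-1}x$, the optimality condition reads
$$y=(a_0(t)+W_0y+W'y)_+,\qquad W':=\Theta^{-2}W_0^T\Theta^2,\quad\|W'\|\le\theta^2\Lambda.$$
Let $y^*=(a_0(t)+W_0y^*)_+$. This vector holds the exact values of the register units. Componentwise,
$$|y-y^*|\le|W_0|\,|y-y^*|+|W'y|.$$
Since $|W_0|^D=0$ and $\sum_{l<D}\Lambda^l\le\Lambda^D$, iterating this inequality gives $\|y-y^*\|\le\Lambda^{-D-3}\|y\|$. In the same way, $\|y^*\|\le\Lambda^{D+1}$. Hence $\|y-y^*\|\le2\Lambda^{-2}$. For a test unit $i$, the number $(a(t)+Wy)_i$ is therefore within $2/\Lambda\le1/2$ of its exact argument.

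At $x$, the two scalarized objectives have the same value, and the same partial derivatives outside the test units. For a test unit $i$, the partial derivative of the first objective is $-\theta^D(a(t)+Wy)_i$.

If $u$ does not extend to a satisfying assignment, all these derivatives are positive. Then $x$ solves the first problem too, and $\varphi=\varphi_0$. Otherwise, one derivative is at most $-\theta^D/2$. Since $Q_{ii}=1$, a step in that coordinate shows that $\varphi\le\varphi_0-\theta^{2D}/8$.

Choose $C$ large enough to bound the length of the data and to ensure $n^{-C}<\theta^{2D}/32$. Two calls of an algorithm for the stated task, followed by $N^\kappa$ comparisons, would decide $F$ in time $N^{\kappa+h-2}\nu^{\mathcal O(1)}$. This contradicts Lemma 5. $\square$

**Remark 3** In both lower bounds, a single scalar problem takes nearly linear time. For classes in which it takes much longer, such as problems with dense Hessians of high rank, our results do not determine how much of the additional work can be shared.

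## References

[1] Nina Amenta and Günter M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[2] Wojciech Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[3] Aharon Ben-Tal and Arkadi Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[5] Lijie Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4):1–50, 2020.

[6] Constantinos Daskalakis, Ilias Diakonikolas, and Mihalis Yannakakis. How good is the Chord algorithm? *SIAM Journal on Computing*, 45:811–858, 2016.

[7] Richard M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

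[8] Jörg Fliege. An efficient interior-point method for convex multicriteria optimization problems. *Mathematics of Operations Research*, 31:825–845, 2006.

[9] Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195, 2012.

[10] Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[11] Christoph Heermann, Bernd Weyers, and Jörg Fliege. A new adaptive algorithm for convex quadratic multicriteria optimization. Preprint, Universität Dortmund, April 2004.

[12] Yasutaka Ihara. How many primes decompose completely in an infinite unramified Galois extension of a global field? *Journal of the Mathematical Society of Japan*, 35:693–709, 1983.

[13] Russell Impagliazzo and Ramamohan Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

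[14] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[15] Jiří Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

[16] Jiří Matoušek. Linear optimization queries. *Journal of Algorithms*, 14:432–448, 1993.

[17] Levin Nemesch, Stefan Ruzika, Clemens Thielen, and Alina Wittmann. A polynomial-time inner approximation algorithm for multi-objective and parametric optimization. arXiv:2504.19677, 2025.

[18] Christos H. Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.

[19] Barna Saha, Yinzhan Xu, and Christopher Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. Cited from memory for attribution; no result from it is assumed.

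[20] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[21] Hanif D. Sherali and Warren P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, Dordrecht, 1999.

[22] Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[23] Ryan Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In *Proceedings of SODA*, pages 1207–1215, 2018.
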